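\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\p}{\boldsymbol p}
\newcommand{\tp}{\tilde{\boldsymbol p}}
\newcommand{\tv}{\tilde{\boldsymbol v}}

\title{A short proof of exponential bearing formation control\\
under persistence of excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the stabilization theorems of Tang, Cunha, Hamel and
Silvestre for time-varying bearing formations in $\R^d$ $(d\ge2)$. The graph is
undirected and connected, the desired formation is \emph{Bearing Persistently
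Exciting} (BPE), and the initial error is small compared with the desired edge
lengths. One elementary argument shows, for single- and double-integrator agents
together, that neighbors never collide and that the desired formation is
uniformly exponentially stable up to a translation. It uses a sum of two squares
as storage function and reads the BPE condition as a Poincar\'e inequality in
time. No general stability theorem for persistently excited systems is invoked.
The rate is explicit and all the original initial conditions are covered. For
double integrators, the gain condition is weakened to $k_d^2>k_p\Lambda$, where
$\Lambda$ is the largest eigenvalue of the graph Laplacian.
\end{abstract}

\section{Introduction}

Constant bearings determine a formation at best up to translation and scale, and
only when the formation is bearing rigid \citep{zhao}. Time-varying bearings
carry more information. Extending their conference paper \citep{tang20},
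\citet{tang21} showed that \emph{Persistence of Excitation} (PE) of the desired
bearings can take the place of rigidity and also fixes the scale. Their main
result is the local uniform exponential (UE) stabilization of a BPE formation up
to a translation, for single integrators (their Theorem~3) and, under a gain
condition, for double integrators (their Theorem~4). Later work has considered
observer-based designs \citep{tang24} and leader-follower designs with matrix
gains \citep{bouazza}. We know of no later simplification of the proof of these
two theorems.

The original proof treats the two dynamics separately. Both cases rest on an
auxiliary stability theorem adapted from \citet[Lemma~5]{loria}, which is proved
with a tuned Young inequality, an exchange of integrals and an iteration over
time windows. For double integrators, one must also split off a moving centroid,
factor the dissipation through block matrices, bound an eigenvalue by a
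determinant and a trace, and prove a further matrix inequality comparing the
dissipation with the vector field.

This paper gives one proof for both dynamics that needs none of these steps. We
measure the error from the point where the agents would come to rest, relative
to the reference, if the bearing feedback were switched off. The centroid of this
point is conserved, and in these coordinates the cross terms in the dissipation
cancel. A single scalar, whose square is dissipated, then bounds every quantity
that has to be estimated. By the triangle inequality, the integral of the storage
function over a sliding window satisfies $\dot F\le-2\alpha F$.

Several ingredients have precedents. The collision estimate and the comparison
of actual and desired projections are those of \citet{tang21}. The storage
function is the one used for high-order tuners in adaptive control, which go
back to \citet{morse}; see \citet[eq.~(5)]{le}. The latter paper contains the
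closest short stability argument. It concerns linear systems in which the excited
matrix is the one driving the dynamics, and it relies on a second auxiliary
function, Matrosov's theorem, and the equivalence of uniform asymptotic and
exponential stability for linear systems. None of these is used here. Comparing
a trajectory with a frozen value is classical in the PE literature \citep{loria}.
The pairing of a Poincar\'e inequality with a time-averaged energy is borrowed
from the theory of kinetic equations \citep{albritton,brigati}.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:bpe} derives the
Poincar\'e inequality. Section~\ref{sec:control} contains the stability proof.
Section~\ref{sec:cases} recovers the two original theorems with their exact
hypotheses, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and
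$\|f\|_J:=(\int_J\|f(s)\|^2ds)^{1/2}$ for the $L^2$ norm on an interval $J$.
For a unit vector $y\in\R^d$, $d\ge2$, let $\pi_y:=I_d-yy^\top$.

\subsection{Graph theory}

Throughout, $\mathcal G$ is a connected undirected graph with $n\ge2$ vertices
and $m$ edges, and $\mathcal N_i$ is the set of neighbors of vertex $i$. Orient
the edges arbitrarily, let $H\in\R^{m\times n}$ be the incidence matrix, and put
\[
\bar H:=H\otimes I_d,\qquad L:=\bar H^\top\bar H,\qquad
U:=\boldsymbol 1_n\otimes I_d .
\]
The null space of $L$ is the range of $U$. Let $\lambda$ and $\Lambda$ be the
smallest positive and the largest eigenvalue of $L$. Thus
$\|\bar H\|^2=\Lambda$, and $x^\top Lx\ge\lambda\|x\|^2$ whenever $U^\top x=0$.
Also $\Lambda\le n$, since
$x^\top Lx\le\sum_{i<j}\|x_i-x_j\|^2=n\|x\|^2-\|U^\top x\|^2$.

\subsection{Formation control}

A configuration $\p\in\R^{dn}$ stacks the positions $p_1,\dots,p_n$. Set
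$p_{ij}:=p_j-p_i$ and $g_{ij}:=p_{ij}/\|p_{ij}\|$. The $k$th block $\bar p_k$ of
$\bar H\p$ is the $k$th edge vector, with bearing
$\bar g_k:=\bar p_k/\|\bar p_k\|$. When no edge vector vanishes, the bearing
Laplacian is
\[
L_B(\p):=\bar H^\top\Pi\bar H,\qquad \Pi:=\diag(\pi_{\bar g_k}).
\]
Since $\Pi$ is an orthogonal projection, $0\le L_B\le L$. Moreover $L_BU=0$ and
$L_B(\p)\p=0$. A star marks the same objects for the desired configuration
$\p^*(t)$.

\section{Bearing persistence of excitation in $\R^d$}\label{sec:bpe}

\begin{definition}[\citealp{tang21}]
Let $\p^*:[0,\infty)\to\R^{dn}$ be continuous, with nonzero edge vectors. The
formation $\mathcal G(\p^*(t))$ is BPE if there are $T,\mu>0$ such that
\begin{equation}\label{eq:bpe}
\frac1T\int_t^{t+T}L_B(\p^*(s))\,ds\ge\mu L\qquad\text{for all }t\ge0 .
\end{equation}
\end{definition}

As in the original proofs, $T$ and $\mu$ do not depend on $t$. Note that
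$\mu\le1$, because $L_B\le L$. Condition \eqref{eq:bpe} concerns constant
vectors. The following Poincar\'e inequality extends it to curves.

\begin{lemma}\label{lem:poincare}
Assume \eqref{eq:bpe} and let $J=[t,t+T]$ with $t\ge0$. Every $C^1$ curve
$z:J\to\R^{dn}$ with $U^\top z\equiv0$ satisfies
\[
\sqrt{\mu\lambda}\,\|z\|_J\le\|\Pi^*\bar Hz\|_J+T\|\bar H\dot z\|_J .
\]
\end{lemma}

\begin{proof}
Let $z_0$ be a value of $z$ of largest norm. By the Cauchy--Schwarz inequality,
$\|\bar H(z_0-z(s))\|\le\sqrt T\|\bar H\dot z\|_J$ for all $s\in J$. Applying
\eqref{eq:bpe} to $z_0$, and then the triangle inequality, gives
\[
\sqrt{\mu\lambda}\,\|z\|_J\le\sqrt{\mu\lambda T}\,\|z_0\|
\le\|\Pi^*\bar Hz_0\|_J\le\|\Pi^*\bar Hz\|_J+T\|\bar H\dot z\|_J .\qedhere
\]
\end{proof}

\section{Bearing formation control for both dynamics in $\R^d$}
\label{sec:control}

\begin{assumption}\label{ass}
The graph $\mathcal G$ is undirected and connected. The desired edge vectors
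$\bar p_k^*(t)$ never vanish, and $\mathcal G(\p^*(t))$ is BPE with constants
$T$ and $\mu$.
\end{assumption}

Let $v_i^*$ and $u_i^*$ denote the desired velocities and accelerations.
\citet{tang21} also assume these to be bounded, which will not be needed. With
gains $k_p,k_d>0$, their control laws are
\begin{align}
&\dot p_i=v_i, &
v_i&=-k_p\sum_{j\in\mathcal N_i}\pi_{g_{ij}}p_{ij}^*+v_i^*,\label{eq:single}\\
&\dot p_i=v_i,\quad\dot v_i=u_i, &
u_i&=-k_p\sum_{j\in\mathcal N_i}\pi_{g_{ij}}p_{ij}^*-k_d(v_i-v_i^*)+u_i^*.
\label{eq:double}
\end{align}
Define the errors $\tp:=\p-\p^*$ and $\tv:=\dot{\tp}$. The bearing terms stack to
$k_pL_B(\p)\p^*=-k_pL_B(\p)\tp$. Hence both closed loops take the form
\begin{equation}\label{eq:loop}
\frac{d}{dt}(\tp+\varepsilon\tv)=-\kappa L_B(\p)\tp ,
\end{equation}
with $(\varepsilon,\kappa)=(0,k_p)$ for \eqref{eq:single} and
$(\varepsilon,\kappa)=(1/k_d,\,k_p/k_d)$ for \eqref{eq:double}. The state is
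$\tp$ if $\varepsilon=0$ and $(\tp,\tv)$ if $\varepsilon>0$.

The vector $\tp+\varepsilon\tv$ is the rest point mentioned in the introduction.
Its centroid
\[
q:=\tfrac1nU^\top(\tp+\varepsilon\tv)
\]
is constant, since $U^\top L_B=0$. Introduce
\[
w:=\varepsilon\tv,\qquad z:=\tp+w-Uq,\qquad E:=\|z\|^2+\|w\|^2 .
\]
Then
\begin{equation}\label{eq:zw}
U^\top z=0,\qquad \tp-Uq=z-w,\qquad
\dot z=-\kappa L_B(\p)(z-w),\qquad \dot w=\dot z-\tv .
\end{equation}

\begin{theorem}\label{thm:main}
Consider \eqref{eq:loop} under Assumption~\ref{ass}, with $\varepsilon\ge0$,
$\kappa>0$ and $\theta:=\varepsilon\kappa\Lambda<1$. Suppose that the state at
time $t_0\ge0$ satisfies
\begin{equation}\label{eq:init}
2\sqrt{E(t_0)}<\|\bar p_k^*(t)\|\qquad\text{for all $k$ and all $t\ge t_0$}.
\end{equation}
Then the solution exists for all $t\ge t_0$, no edge vector $\bar p_k(t)$
vanishes, and
\begin{equation}\label{eq:decay}
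E(t)\le e^{-2\alpha(t-t_0-T)}E(t_0),\qquad
\alpha:=\frac{(1-\theta)\kappa\mu\lambda}{(4+\kappa\Lambda T)^2}.
\end{equation}
\end{theorem}

\begin{proof}
On the open set where no edge vector vanishes, the vector field is continuous in
time and smooth in the state. Consider the maximal solution in this set, and put
\[
a:=\|\Pi\bar Hz\|,\qquad c:=\sqrt\Lambda\,\|w\|,\qquad r:=a+c .
\]

\emph{Step 1: $r^2$ is dissipated.} By \eqref{eq:zw} and the symmetry of $L_B$,
\[
\tfrac12\dot E=-\kappa(z+w)^\top L_B(z-w)-w^\top\tv
=-\kappa a^2+\kappa w^\top L_Bw-\varepsilon\|\tv\|^2 .
\]
If $\varepsilon>0$, then $w^\top L_Bw\le c^2$ and
$\varepsilon\|\tv\|^2=\kappa c^2/\theta$, so the right-hand side is at most
$-\kappa(1-\theta)\bigl(\frac{a^2}{1-\theta}+\frac{c^2}{\theta}\bigr)$. The last
factor is at least $(a+c)^2$ by the Cauchy--Schwarz inequality. Therefore
\begin{equation}\label{eq:diss}
\dot E\le-2\kappa(1-\theta)r^2 .
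\end{equation}
If $\varepsilon=0$, then $w=0$, $\theta=0$, and \eqref{eq:diss} is an equality.

\emph{Step 2: neighbors do not collide.} The vector $\bar p_k-\bar p_k^*$ is the
difference of two blocks of $z-w$. Since $E$ does not increase, \eqref{eq:init}
gives
\[
\|\bar p_k-\bar p_k^*\|\le\sqrt2\,\|z-w\|\le2\sqrt{E(t_0)}<\|\bar p_k^*\| ,
\]
and so $0<\|\bar p_k\|<2\|\bar p_k^*\|$. On bounded time intervals, these
estimates confine the solution to a compact subset of the domain of the vector
field. Hence it exists for all $t\ge t_0$.

\emph{Step 3: $r$ bounds both terms in Lemma~\ref{lem:poincare}.} Let $\phi_k$
be the angle between $\bar p_k$ and $\bar p_k^*$. The $k$th blocks of
$\Pi^*\bar H\tp$ and $\Pi\bar H\tp$ are $\pi_{\bar g_k^*}\bar p_k$ and
$-\pi_{\bar g_k}\bar p_k^*$, with lengths $\|\bar p_k\|\sin\phi_k$ and
$\|\bar p_k^*\|\sin\phi_k$. By Step~2,
$\|\Pi^*\bar H\tp\|\le2\|\Pi\bar H\tp\|$. Since
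$\bar H\tp=\bar Hz-\bar Hw$ and $\|\bar Hw\|\le c$, we also have
$\|\Pi\bar H\tp\|\le r$. Consequently
\begin{equation}\label{eq:bounds}
\|\Pi^*\bar Hz\|\le2r+c\le3r,\qquad
\|\bar H\dot z\|=\kappa\|\bar H\bar H^\top\Pi\bar H\tp\|\le\kappa\Lambda r .
\end{equation}

\emph{Step 4: decay.} For $t\ge t_0$, let $J=[t,t+T]$ and
$F(t):=\int_JE(s)\,ds$. Lemma~\ref{lem:poincare}, the bounds \eqref{eq:bounds}
and the inequality $\sqrt{\mu\lambda}\,\|w\|\le c\le r$ give
\[
\sqrt{\mu\lambda F(t)}\le\sqrt{\mu\lambda}\,\bigl(\|z\|_J+\|w\|_J\bigr)
\le(4+\kappa\Lambda T)\|r\|_J .
\]
Integrating \eqref{eq:diss} over $J$, we obtain
\[
\dot F(t)=E(t+T)-E(t)\le-2\kappa(1-\theta)\|r\|_J^2\le-2\alpha F(t).
\]
As $E$ does not increase, it follows that for $t\ge t_0+T$
\[
TE(t)\le F(t-T)\le e^{-2\alpha(t-t_0-T)}F(t_0)
\le e^{-2\alpha(t-t_0-T)}\,TE(t_0).
\]
For $t\le t_0+T$, \eqref{eq:decay} follows from $E(t)\le E(t_0)$.
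\end{proof}

\begin{remark}
The observer of \citet[Theorem~1]{tang21} is covered by the same proof. Its
error, with the constant centroid removed, obeys the linear equation
$\dot z=-\kappa L_B(\p(t))z$ along a given BPE formation $\mathcal G(\p(t))$.
Take $w=0$, $\theta=0$ and $\Pi^*=\Pi$. Then \eqref{eq:bounds} is immediate and
Step~2 is unnecessary, so \eqref{eq:decay} holds for every initial estimate.
\end{remark}

\section{The single- and double-integrator theorems}\label{sec:cases}

It remains to check that the hypotheses of \citet[Theorems~3 and~4]{tang21}
imply those of Theorem~\ref{thm:main}. The original statements correspond to
$t_0=0$. Let $q_0:=\frac1nU^\top\tp$ be the relative centroid. UE stability means
that the distance to the equilibrium at time $t$ is at most
$Ce^{-\alpha(t-t_0)}$ times its initial value, where $C,\alpha>0$ depend neither
on $t_0$ nor on the admissible initial state.

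\subsection{Single-integrator dynamics}

\begin{theorem}\label{thm:single}
Consider \eqref{eq:single} with $k_p>0$ under Assumption~\ref{ass}. If
\[
\|\tp(t_0)\|<\tfrac12\min_k\|\bar p_k^*(t)\|\qquad\text{for all }t\ge t_0,
\]
then the control law is well defined for all $t\ge t_0$, and
\begin{enumerate}
\item $q_0$ is constant;
\item the equilibrium $\tp-Uq_0=0$ is UE stable.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $\varepsilon=\theta=0$ and $q=q_0$, which gives Item~1. Since $z=\tp-Uq_0$
is an orthogonal projection of $\tp$, we have
$\sqrt E=\|\tp-Uq_0\|\le\|\tp\|$. Thus \eqref{eq:init} holds,
Theorem~\ref{thm:main} applies, and \eqref{eq:decay} is Item~2.
\end{proof}

\subsection{Double-integrator dynamics}

\begin{theorem}\label{thm:double}
Consider \eqref{eq:double} with $k_p>0$ and $k_d>\frac{k_p}4n(n-1)+1$ under
Assumption~\ref{ass}. Let $\sigma$ be the ratio of the largest to the smallest
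eigenvalue of
$P=\frac12\left[\begin{smallmatrix}k_d&1\\1&1\end{smallmatrix}\right]\otimes I_{dn}$,
and let $b=\max\{\sqrt\sigma,\sqrt2\}$. If
\[
\|(\tp(t_0),\tv(t_0))\|<\frac1{2b}\min_k\|\bar p_k^*(t)\|
\qquad\text{for all }t\ge t_0,
\]
then the control law is well defined for all $t\ge t_0$, and
\begin{enumerate}
\item $(q_0,\dot q_0)$ converges UE to $(q,0)$, where
$q=q_0(t_0)+\dot q_0(t_0)/k_d$;
\item the equilibrium $(\tp-Uq,\tv)=(0,0)$ is UE stable.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\Lambda\le n\le n(n-1)$, we have
$k_d^2>(1+k_p\Lambda/4)^2\ge k_p\Lambda$, that is, $\theta<1$. Next, $z$ is an
orthogonal projection of $\tp+\varepsilon\tv$ and $\varepsilon<1$, so
\[
E\le\|\tp+\varepsilon\tv\|^2+\|\varepsilon\tv\|^2\le3\|(\tp,\tv)\|^2 .
\]
The trace and determinant of
$\left[\begin{smallmatrix}k_d&1\\1&1\end{smallmatrix}\right]$ give
\[
\sigma+2+\frac1\sigma=\frac{(k_d+1)^2}{k_d-1}=8+\frac{(k_d-3)^2}{k_d-1}\ge8 .
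\]
As $\sigma\ge1$, this yields $b^2\ge\sigma\ge5>3$. Thus \eqref{eq:init} holds and
Theorem~\ref{thm:main} applies.

\emph{Item 1.} The conservation of $q=q_0+\dot q_0/k_d$ reads
$\dot q_0=-k_d(q_0-q)$. Hence $q_0-q$ and $\dot q_0$ both decay as
$e^{-k_d(t-t_0)}$.

\emph{Item 2.} The pair $(\tp-Uq,\tv)=(z-w,k_dw)$ is the image of $(z,w)$ under a
constant invertible linear map, so the claim follows from \eqref{eq:decay}.
\end{proof}

\begin{remark}
The proofs of the two items use only Theorem~\ref{thm:main} and the conservation
of $q$. They therefore hold whenever $k_d^2>k_p\Lambda$ and \eqref{eq:init} is
satisfied. For eight agents and $k_p=1$, the original condition is $k_d>15$,
whereas $k_d>\sqrt8$ suffices on every connected graph.
\end{remark}

\section{Conclusion}\label{sec:conc}

The single- and double-integrator theorems of \citet{tang21} follow from one
dissipation inequality and one Poincar\'e inequality. The argument keeps the
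original control laws, covers the original initial conditions, and weakens the
gain condition. Its rate depends only on the gains, the excitation constants and
two eigenvalues of the graph Laplacian. Like the original theorems, the result is
local and excludes collisions only between neighbors.

\end{document}
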